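# Relative Rotary Encodings Steer Almost Every Input of a Mean-Field Transformer to Any Target Law, up to Sign

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to arbitrarily small error, which token distributions rotary encodings can produce at infinite depth in the self-attention model with auxiliary variables. Imaizumi, Koyama, Isobe and Hayashi showed that every law on the sphere is the marginal of some energy maximizer, provided each label has its own rotation. We show that such encodings almost never output the intended law unless it is uniform. We then construct encodings that do, using relative positions only. For every dimension $d\ge3$, temperature, target law and accuracy, a periodic table of relative rotations drives almost every sufficiently long input close to the target or to its antipodal image. The model has one attractive head, shared weights, and no bias or feed-forward layer. The sign is the only obstruction: every antipodally invariant compact set of laws can be approximated by the set of outputs. We also show that three unrotated coordinates destroy this freedom.

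## 1. Introduction

When a self-attention layer [VSP+17] is iterated with shared weights, the tokens can be modeled as interacting particles on a sphere [GLPR25]. In the simplest model the interaction is attractive. For $d\ge3$, almost every input then collapses to one point [MTG18, CRMB24].

Imaizumi, Koyama, Isobe and Hayashi [IKIH26] added frozen auxiliary variables, such as positions and prompts, and called the resulting model USA-AV. They proved that its energy can have noncollapsed maximizers. With one freely chosen orthogonal matrix per label, every law on the sphere is the marginal of a maximizer [IKIH26, Theorem 4].

This universality has two restrictions. First, it uses absolute labels. The relative kernels solved there, including rotary position embedding (RoPE) [SLP+21], give laws carried by a point or a circle. Second, the target belongs to a whole sphere of maximizers, and nothing makes the dynamics select it. We therefore ask: *Can an encoding make a prescribed law the actual output for almost every input? Can it do so from relative positions alone?*

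### 1.1. Contributions

Both answers are yes, up to a small error and an unavoidable sign.

- **Universality from almost every input.** A periodic relative encoding can make any finite list of targets, together with their antipodal images, the approximate list of outputs. The conclusion survives small perturbations of all the rotations (Theorem 1).
- **A complete description of the output sets.** In the Hausdorff closure, antipodal symmetry is the only constraint. In this sense relative encodings are as expressive as arbitrary pair-dependent rotations (Corollary 1).
- **An obstruction for gauge encodings.** For the exact realization kernels of [IKIH26], the probability of coming within $\varepsilon$ of a nonuniform target tends to zero with $\varepsilon$. This holds uniformly in the encoding, length and depth (Theorem 2).
- **An obstruction for partial encodings.** If three coordinates are never rotated, almost every input ends in perfect pairwise alignment. For $d\ge5$, the only phase fields that can prevent collapse are therefore those already solved in [IKIH26] (Theorem 3).

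### 1.2. Notation

Throughout, $d\ge3$ and $\beta>0$. We write $\mathbb S=\mathbb S^{d-1}$, $\sigma$ for its uniform law, and $P_x^\perp=I-xx^\top$. The space $\mathcal P(\mathbb S)$ carries the Wasserstein distance $W_1$.

For a law $\nu$, let $\nu^+=\nu$ and let $\nu^-$ be its image under $x\mapsto-x$. The empirical law of a tuple $x$ is $\operatorname{emp}(x)$. The space of real spherical harmonics of degree $\ell$ is $\mathcal H_\ell$. "Almost every" and "probability" refer to $\sigma^{\otimes n}$ on inputs.

## 2. Rotary Variational Framework

### 2.1. The model and its dynamics

For $g\in O(d)$, put $k_g(x,y)=\beta^{-1}e^{\beta\langle x,gy\rangle}$.

**Definition 1 (Encodings).** A *rotation array* is a family $(U_{ij})_{i,j\le n}$ in $O(d)$ with $U_{ii}=I$ and $U_{ji}=U_{ij}^\top$. It is a *gauge array* if $U_{ij}=\Psi_i\Psi_j^\top$ for some $\Psi_i\in O(d)$. A *relative encoding* is a map $U:\mathbb Z\to O(d)$ with $U(0)=I$ and $U(-r)=U(r)^\top$. It defines the arrays $U_{ij}=U(j-i)$.

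The USA-AV system with kernels $k_{U_{ij}}$ is

$$
\dot x_i=P_{x_i}^\perp\,\frac1n\sum_{j=1}^n e^{\beta\langle x_i,U_{ij}x_j\rangle}\,U_{ij}x_j .\tag{1}
$$

As in [IKIH26], the rotation acts on both scores and values. RoPE is the case $U(r)=U(1)^r$. Theorems 1, 2 and 4 of [IKIH26] all concern gauge arrays.

### 2.2. Energies and second-order points

Equation (1) is $\dot x=n\operatorname{grad}\mathcal E^{(n)}(x)$, where

$$
\mathcal E^{(n)}(x)=\frac1{2n^2}\sum_{i,j}k_{U_{ij}}(x_i,x_j).
$$

If $U$ has period $M$, we take $\mathbb Z_M$ with its uniform law $\rho$ as the auxiliary space. Let $\mathcal P_\rho$ be the set of laws $\mu(dx,ds)=\mu^s(dx)\rho(ds)$. The mean-field energy is

$$
\mathcal E_U[\mu]=\frac1{2M^2}\sum_{s,t\in\mathbb Z_M}\iint k_{U(t-s)}(x,y)\,\mu^s(dx)\,\mu^t(dy).
$$

For a smooth function $F$, let $\mathcal S(F)$ be the set of critical points at which the Hessian is negative semidefinite. We use the following standard consequence of the Łojasiewicz inequality and the center-stable manifold theorem; see [GLPR25, Appendix A] and [CRMB24, Section 1].

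**Fact 1.** *Every gradient ascent trajectory of a real-analytic function $F$ on a closed real-analytic Riemannian manifold converges. For almost every initial point, the limit lies in $\mathcal S(F)$.*

Thus every input to (1) has an *output law* $\operatorname{emp}(x(\infty))$. Softmax normalization only changes the metric, and all our theorems hold for it with the same proofs.

A *trap* for $F$ is a nonempty, relatively compact open set $O$ with $\sup_OF>\sup_{\partial O}F$. We repeatedly use two elementary observations.

- **(S1)** If $F_j\to F$ locally in $C^2$, $x_j\in\mathcal S(F_j)$ and $x_j\to x$, then $x\in\mathcal S(F)$.
- **(S2)** A trap for $F$ is a trap for every function uniformly close enough to $F$.

## 3. Universality via Relative Encodings

### 3.1. Main realization theorem

**Theorem 1 (Realization from almost every input).** *Let $\varepsilon>0$ and $\nu_1,\dots,\nu_K\in\mathcal P(\mathbb S)$. There are a periodic relative encoding $U:\mathbb Z\to SO(d)$, an integer $n_0$ and $\delta_0>0$ with the following properties. Let $n\ge n_0$, and let $(U_{ij})$ be any rotation array with $\max_{i,j}\|U_{ij}-U(j-i)\|\le\delta_0$.*

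1. *For almost every input, the output law is within $\varepsilon$ of one of the laws $\nu_k^\pm$.*
2. *For each $k$ and each sign, the output law is within $\varepsilon$ of $\nu_k^\pm$ with positive probability.*
3. *The content marginal of every maximizer of $\mathcal E_U$ on $\mathcal P_\rho$ is within $\varepsilon$ of one of the laws $\nu_k^\pm$.*

For a single symmetric target, the output is within $\varepsilon$ of that target with probability one. For a single target with $W_1(\nu^+,\nu^-)>2\varepsilon$, each sign has probability $1/2$, because (1) commutes with $x\mapsto-x$.

The *output set* of an array is the support, in $\mathcal P(\mathbb S)$, of the distribution of its output law.

**Corollary 1 (The sign is the only obstruction).** *For a nonempty compact set $\mathcal C\subset\mathcal P(\mathbb S)$, the following are equivalent.*

1. *$\mathcal C$ is a Hausdorff limit of output sets of periodic relative encodings.*
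2. *$\mathcal C$ is a Hausdorff limit of output sets of rotation arrays.*
3. *$\mathcal C$ is invariant under $\nu\mapsto\nu^-$.*

### 3.2. The three principles behind the construction

Let $\mathcal K$ be the linear span of the products $Y(x)Y'(y)$ of spherical harmonics of equal degree. A *circulant family* is a family $H=(H_r)_{r\in\mathbb Z_N}$ in $\mathcal K$ with $H_{-r}(x,y)=H_r(y,x)$. For $\gamma=(\gamma_a)\in\mathcal P(\mathbb S)^N$, set

$$
\mathcal F_H[\gamma]=\frac12\sum_{a,b\in\mathbb Z_N}\iint H_{b-a}(x,y)\,\gamma_a(dx)\,\gamma_b(dy).
$$

For $y\in\mathbb S^N$, write $\delta_y=(\delta_{y_a})_a$ and $F_H(y)=\mathcal F_H[\delta_y]$.

We group positions into *classes* modulo $N$. If $N\mid M$ and $\mu\in\mathcal P_\rho$, let $\gamma(\mu)_a$ be the average of $\mu^s$ over $s\equiv a\pmod N$.

A *test deformation* moves each class $a$ for time $\theta$ along a vector field

$$
X_a(x)=B_ax+P_x^\perp e_a,\qquad B_a^\top=-B_a,\quad \|B_a\|,\|e_a\|\le1.
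$$

It acts on configurations, on $\mu$ and on $\gamma$. We call $\gamma$ *$\delta$-critical* for $H$ if, along every test deformation, $|\partial_\theta\mathcal F_H|\le\delta$ and $\partial_\theta^2\mathcal F_H\le\delta$ at $\theta=0$.

The first principle is that one attractive head can imitate any circulant family, including repulsive ones.

**Proposition 1 (Simulation).** *Let $N$ be odd and let $H$ be a circulant family. There are $\kappa>0$ and $c\in\mathbb R$ with the following property. For every $\delta>0$, there is a relative encoding in $SO(d)$, with period a multiple of $N$, such that*

$$
\kappa^{-1}\bigl(\mathcal E_U[\mu]-c\bigr)-\mathcal F_H[\gamma(\mu)]
$$

*and its first two derivatives along every test deformation are at most $\delta$ in absolute value, for all $\mu\in\mathcal P_\rho$.*

The second principle turns each class into a single particle.

**Proposition 2 (Reduction to clusters).** *Let $G$ be a circulant family, and put*

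$$
H^\eta_r(x,y)=\mathbf 1_{r=0}\langle x,y\rangle+\eta\,G_r(x,y).
$$

*If $\eta_j\downarrow0$ and $\gamma^j$ is $\eta_j^2$-critical for $H^{\eta_j}$, then every limit point of $(\gamma^j)$ has the form $\delta_y$ with $y\in\mathcal S(F_G)$.*

It remains to design a cyclically symmetric energy for $N$ particles with no unwanted second-order points.

**Proposition 3 (Prescribed landscape).** *Given $\varepsilon>0$ and $\nu_1,\dots,\nu_K$, there are an odd $N$, a circulant family $G$ and traps $O_1,\dots,O_K$ for $F_G$ with the following property. Every $y\in\mathcal S(F_G)$ satisfies $W_1(\operatorname{emp}(y),\nu_k^\pm)<\varepsilon$ for some $k$ and some sign. If also $y\in\overline{O_j}$, one can take $k=j$.*

This is the main step. The particles first break the cyclic symmetry and choose an origin in $\mathbb Z_N$. Each particle stores its distance from that origin in the value $f(y_a)$ of a spherical harmonic of high odd degree. We choose $f$ so that its level sets near zero are connected and nearly dense. A particle can therefore travel almost anywhere while keeping its stored value. A weak potential reads the value and sends the particle to its assigned place.

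## 4. Limits of Gauge and Partial Encodings

No gauge array can replace the encoding in Theorem 1, even if we ask only for a fixed positive probability of success.

**Theorem 2 (Gauge arrays miss nonuniform targets).** *For every $\nu\ne\sigma$,*

$$
\lim_{\varepsilon\downarrow0}\ \sup\ \mathbb P\bigl[W_1(\operatorname{emp}(x(\tau)),\nu)\le\varepsilon\bigr]=0,
$$

*where the supremum is over all $n$, $\beta$, gauge arrays and deterministic depths $\tau\in[0,\infty]$.*

The rotations must also act on nearly all coordinates.

**Theorem 3 (Three unrotated coordinates).** *Suppose that all $U_{ij}$ fix a common three-dimensional subspace pointwise. Then, for almost every input, the limit satisfies $x_i=U_{ij}x_j$ for all $i,j$. In particular:*

1. *For a relative encoding, the limit is a RoPE orbit: $x_{i+1}=U(1)^\top x_i$.*
2. *Let $d\ge5$, and let $U_{ij}$ rotate one fixed plane by an angle $g_{ij}=-g_{ji}$. Either $g_{ij}\equiv\psi_i-\psi_j\pmod{2\pi}$ for some $\psi$, or almost every input collapses to a point.*

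General antisymmetric phase fields are introduced in [IKIH26], and the case $\psi_i-\psi_j$ is solved there. Part 2 shows that this anti-collapse result extends to no other finite phase array when $d\ge5$.

## 5. Examples

**Example 1 (Octahedron).** Let $d=3$, and let $\nu$ be uniform on $\{\pm e_1,\pm e_2,\pm e_3\}$. RoPE maximizers lie on circles, so they cannot approximate $\nu$. A gauge array can make $\nu$ a maximizing law, but outputs it with probability zero. Theorem 1 brings almost every input within $\varepsilon$ of $\nu$, including almost every input near a collapsed configuration.

**Example 2 (One encoding for all targets).** Apply Theorem 1 to an $\varepsilon$-net of $\mathcal P(\mathbb S)$. A single finite table then outputs every law to accuracy $2\varepsilon$, each on a set of inputs of positive measure.

**Example 3 (Clipped RoPE).** Clip relative distances at an integer $w\ge1$, in the spirit of [SUV18], so that $g_{ij}=\omega\max(-w,\min(w,j-i))$ with $\omega\notin2\pi\mathbb Z$. The phases around the triangle $1,w+1,w+2$ sum to $\omega$. For $d\ge5$ and $n\ge w+2$, almost every input therefore collapses, however large $w$ is.

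## 6. Conclusion and Future Directions

For $d\ge3$, relative rotations alone determine the outputs of USA-AV, up to any prescribed error and the antipodal symmetry. Gauge arrays cannot do this, and neither can arrays with three unrotated coordinates.

Our realization is approximate, whereas the static realization in [IKIH26] is exact. We give no useful bound on the period, on $n_0$ or on the required depth. Positions are integers, and the dynamical statements concern finitely many tokens.

The rotation of values is essential, since small caps are invariant when values are unrotated [Ye26, Proposition 6.1]. For $d=2$, encodings in $SO(2)$ commute with all rotations, so Theorem 1 fails as stated. We do not know whether it holds there modulo isometries.

## Appendix A. Related Work

**Collapse and synchronization.** Almost-global collapse for $d\ge3$ is due to Markdahl, Thunberg and Gonçalves [MTG18]; see also [CRMB24]. We borrow their idea of summing second variations along the fields $P_x^\perp e$ in Proposition 2 and Theorem 3. Synchronization with gauge-type matrix couplings is studied in [GLC26]. Directed weights can produce local attractors other than consensus [ST26]. Our system is a gradient flow, and we prescribe its behavior on a set of full measure.

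**Positional encodings.** The closest work is [IKIH26]. Ye [Ye26] studies RoPE dynamics with unrotated values, and [GWB26] proposes an architecture that rotates them. Luo et al. [LLZ+22] show that additive relative biases do not give universal sequence-to-sequence approximation, which is a different question from ours.

**Control and inverse design.** Geshkovski, Rigollet and Ruiz-Balet [GRR24] steer finitely many given input measures to targets, using depth-dependent weights and a perceptron. Here the weights are constant and are chosen without knowing the input. Cohn and Kumar [CK09] design distance-dependent potentials with prescribed ground states. We keep the exponential kernel fixed and control all second-order points.

**Borrowed tools.** Spherical harmonics on $\mathbb S^2$ with connected nodal sets are due to Stern and Lewy [Lew77, BH16]. Adding harmonics in separate variables to obtain two nodal domains appears in [BET17]. Functions with a single local maximum come from Morse [Mor60]. The sampling estimate in Proposition 1 is an elementary relative of the expansion of random Cayley graphs [AR94].

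## Appendix B. Proofs of the Two Reductions

### B.1. Proof of Proposition 1

**Step 1: An exact mixture.** Let $Y_\ell$ be the column vector of an orthonormal basis of $\mathcal H_\ell$ in $L^2(\sigma)$. Define orthogonal matrices by $Y_\ell(gy)=D^\ell(g)Y_\ell(y)$. The Funk–Hecke formula gives the uniformly convergent expansion

$$
k_g(x,y)=\sum_{\ell\ge0}c_\ell\,Y_\ell(x)^\top D^\ell(g)Y_\ell(y).
$$

Each $c_\ell$ is a positive multiple of the Bessel value $I_{\ell+d/2-1}(\beta)$, so $c_\ell>0$. Since $d\ge3$, the representations $D^\ell$ of $SO(d)$ are irreducible over $\mathbb C$ and pairwise inequivalent.

Constant terms of $H$ only affect $c$. We may therefore write, with a finite sum,

$$
H_r(x,y)=\sum_{\ell\ge1}Y_\ell(x)^\top C_{r,\ell}Y_\ell(y),\qquad C_{-r,\ell}=C_{r,\ell}^\top .
$$

Put

$$
w_r(g)=\sum_{\ell\ge1}\frac{\dim\mathcal H_\ell}{c_\ell}\operatorname{tr}\bigl(C_{r,\ell}^\top D^\ell(g)\bigr).
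$$

Then $w_{-r}(g^\top)=w_r(g)$. Schur orthogonality gives $\int w_r\,dg=0$ and $\int k_gw_r(g)\,dg=H_r$, where $dg$ is Haar probability on $SO(d)$. For small $\kappa_0>0$, each $\pi_r=(1+\kappa_0w_r)\,dg$ is a probability measure, and

$$
\int k_g\,\pi_r(dg)=c_0+\kappa_0H_r .\tag{2}
$$

**Step 2: Sampling the table.** Let $M$ be an odd multiple of $N$. For $1\le r\le(M-1)/2$, draw $U(r)\sim\pi_{r\bmod N}$ independently. Set $U(0)=I$ and $U(-r)=U(r)^\top$, and extend periodically. Every $U(r)$ with $r\not\equiv0\pmod M$ has law $\pi_{r\bmod N}$.

Replacing each $k_{U(r)}$ in $\mathcal E_U[\mu]$ by (2), including for $r=0$, gives the averaged energy

$$
c+\kappa\,\mathcal F_H[\gamma(\mu)],\qquad c=c_0/2,\quad\kappa=\kappa_0/N^2 .
$$

**Step 3: A uniform error bound.** Along test deformations, the first two derivatives of $\langle x,gy\rangle$ are uniformly bounded. Replace $t\mapsto\beta^{-1}e^{\beta t}$ by a polynomial close to it in $C^2([-1,1])$. We can arrange that both energies and their first two derivatives change by at most $\kappa\delta/3$, uniformly in $M$, $U$ and $\mu$.

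The kernel is now a finite sum $\sum_\alpha\phi_\alpha(g)u_\alpha(x)v_\alpha(y)$ of products of polynomials. The difference of the two energies is

$$
\frac1{2M^2}\sum_\alpha\sum_{s,t\in\mathbb Z_M}\xi_\alpha(t-s)\int u_\alpha\,d\mu^s\int v_\alpha\,d\mu^t,\tag{3}
$$

where $\xi_\alpha(r)=\phi_\alpha(U(r))-\int\phi_\alpha\,d\pi_{r\bmod N}$.

The integrals in (3) and their first two derivatives are uniformly bounded. The circulant matrix $(\xi_\alpha(t-s))_{s,t}$ has operator norm $\max_j|\hat\xi_\alpha(j)|$, where

$$
\hat\xi_\alpha(j)=\sum_{r\in\mathbb Z_M}\xi_\alpha(r)e^{2\pi\mathrm i jr/M}.
$$

Hence (3) and its first two derivatives are bounded by $CM^{-1}\max_{\alpha,j}|\hat\xi_\alpha(j)|$.

Each $\hat\xi_\alpha(j)$ is a bounded term plus two sums, each consisting of independent, centered, bounded variables. Thus $\mathbb E|\hat\xi_\alpha(j)|^4\le CM^2$. Summing over $\alpha$ and $j$ shows that some table satisfies $\max|\hat\xi_\alpha(j)|\le CM^{3/4}$. For that table the error is $O(M^{-1/4})$, which is below $\kappa\delta/3$ for large $M$. ∎

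### B.2. Proof of Proposition 2

With $m_a=\int x\,\gamma_a(dx)$, we have

$$
\mathcal F_{H^\eta}[\gamma]=\frac12\sum_a\|m_a\|^2+\eta\,\mathcal F_G[\gamma].\tag{4}
$$

Move only class $a$, along $X_e=P_x^\perp e$. The acceleration is $-\|X_e\|^2x-\langle e,x\rangle X_e$. Its sum over an orthonormal basis of vectors $e$ is $-(d-1)x$. Also, with $t=\langle x,y\rangle$,

$$
\sum_e\langle X_e(x),X_e(y)\rangle=d-2+t^2.
$$

Since $d\ge3$, it follows that

$$
\sum_e\partial_\theta^2\,\tfrac12\|m_a\|^2
=\iint(1-t)(d-2-t)\,d\gamma_a\,d\gamma_a
\ge\iint(1-t)^2\,d\gamma_a\,d\gamma_a
\ge(1-\|m_a\|^2)^2 .
$$

The derivatives of $\mathcal F_G$ are uniformly bounded. An $\eta^2$-critical $\gamma$ therefore satisfies $(1-\|m_a\|^2)^2\le d\eta^2+C\eta$. Every limit point has $\|m_a\|=1$ for all $a$, and so equals some $\delta_y$.

Next use the deformations $X_a(x)=B_ax$. They leave the first term of (4) unchanged, so $|\partial_\theta\mathcal F_G|\le\eta$ and $\partial_\theta^2\mathcal F_G\le\eta$. These derivatives are weakly continuous in $\gamma$.

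In the limit, $F_G$ has zero first derivative and nonpositive second derivative along every curve $(e^{\theta B_a}y_a)_a$. Up to scale, these curves have all possible tangent vectors. Hence $y\in\mathcal S(F_G)$. ∎

## Appendix C. Construction of the Landscape

### C.1. Two facts about spherical harmonics

**Lemma 1 (Even potentials).** *The functions $J(x,x)$, with $J\in\mathcal K$ symmetric, are $C^2$-dense among the smooth even functions on $\mathbb S$.*

*Proof.* These functions form a rotation-invariant vector space. Write $(x_1+\mathrm ix_2)^\ell=Y+\mathrm iY'$. The kernel $Y(x)Y(y)-Y'(x)Y'(y)$ has diagonal $\operatorname{Re}(x_1+\mathrm ix_2)^{2\ell}$, which is a nonzero element of $\mathcal H_{2\ell}$. By irreducibility, the space contains every $\mathcal H_{2\ell}$. The harmonic expansion of a smooth even function has only even degrees and converges in $C^2$. ∎

**Lemma 2 (A connected, nearly dense nodal set).** *For every $\varepsilon>0$ there are an odd $\ell$ and $f_0\in\mathcal H_\ell$ such that $0$ is a regular value of $f_0$, and $Z=\{f_0=0\}$ is connected and $\varepsilon$-dense in $\mathbb S$.*

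*Proof.* For a homogeneous polynomial, Euler's identity shows that $0$ is a regular value on the sphere exactly when the Euclidean gradient is nonzero away from the origin. Call such a polynomial regular.

For $d=3$ and every odd $\ell$, the Stern–Lewy theorem gives a regular harmonic of degree $\ell$ whose nodal set is one simple closed curve [BH16, Lemma 1 and Proposition 1(i)].

For $d\ge4$, define inductively on $\mathbb C\times\mathbb R^{d-2}$

$$
f_0(w,y)=\operatorname{Re}w^\ell+f_1(y),
$$

where $f_1$ is a regular harmonic of degree $\ell$ in $d-2$ variables. When $d=4$, take $f_1=\operatorname{Re}(y_1+\mathrm iy_2)^\ell$. Then $f_0$ is harmonic and regular.

The cone $\{f_0>0\}$ is connected. At any of its points one summand is positive, and scaling the other variable to zero stays inside the cone. Moreover, any $(w,0)$ and $(0,y)$ in the cone are joined by segments through $(w,y)$, and points of both types exist.

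Since $\ell$ is odd, $\{f_0<0\}$ is connected too. By Alexander duality, a closed hypersurface of $\mathbb S$ with $q$ components has $q+1$ complementary components. Hence $Z$ is connected.

Finally, suppose that $f_0$ has no zero in a closed cap of radius $\varepsilon$. Green's identity against the cap's first Dirichlet eigenfunction shows that $\ell(\ell+d-2)$ is at most the cap's first Dirichlet eigenvalue. This is impossible for large $\ell$. ∎

### C.2. Breaking the cyclic symmetry

Let $N>2K$ be odd. Consider the plane

$$
W=\bigl\{z\in\mathbb R^N:\ z_a=A\cos(2\pi a/N+\varphi),\ A\ge0,\ \varphi\in\mathbb R\bigr\}.
$$

Let $Q$ be the orthogonal projection onto $W^\perp$, which is a symmetric circulant matrix. Given $0<A_1<\dots<A_K$, put $\lambda_{k,a}=A_k\cos(2\pi a/N)$. Let $\Gamma_k$ be the set of cyclic shifts of the two vectors $\pm(\lambda_{k,a})_a$.

**Lemma 3 (Choosing an origin).** *For every $\delta>0$ there are $L>0$ and a smooth even function $v$ such that*

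$$
R(z)=\sum_av(z_a)-L\|Qz\|^2
$$

*has the following properties.*

1. *Outside a compact set, $v$ is a polynomial of degree $4K$ with negative leading coefficient.*
2. *Every point of $\mathcal S(R)$ is within $\delta$ of $\bigcup_k\Gamma_k$.*
3. *There are traps $\Omega_k$ for $R$ such that every point of $\mathcal S(R)\cap\overline{\Omega_k}$ is within $\delta$ of $\Gamma_k$.*

*Proof.* Expand the cosine in exponentials. Since $N$ is odd, on $W$ we get

$$
\sum_az_a^{2j}=\frac N{4^j}\binom{2j}jA^{2j}\quad(j<N),\qquad
\sum_az_a^{2N}=\frac N{4^N}\Bigl[\binom{2N}N+2\cos2N\varphi\Bigr]A^{2N}.\tag{5}
$$

**Amplitude.** Let $q(t)=\prod_k(t-A_k^2)$. By (5) and $2K<N$, there is an even polynomial $v_0$ of degree $4K$, with negative leading coefficient, such that on $W$

$$
g_0(z):=\sum_av_0(z_a)=-q(A^2)^2.
$$

The circles $A=A_k$ are its global maxima. The origin is a nondegenerate minimum, because $q(0)q'(0)<0$. At any other critical point, $q'(A^2)=0\ne q(A^2)$. There $qq''<0$, because $(q'/q)'<0$, so the radial second derivative $-8A^2qq''$ is positive. Hence $\mathcal S(g_0)$ is exactly the union of the $K$ circles.

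Choose thin open annuli around these circles, with disjoint closures. They are traps for $g_0$.

**Phase.** Let $v_1$ be smooth, even, compactly supported, and equal to $z^{2N}$ on $[-A_K-1,A_K+1]$. For $0<\alpha\le1$, set $v=v_0+\alpha v_1$, and let $g_\alpha$ be the restriction of $\sum_av(z_a)$ to $W$.

Every critical point of $g_\alpha$ or of $R$ satisfies $\sum_az_av'(z_a)\ge0$. All these points therefore lie in a bounded set independent of $\alpha$ and $L$.

By (S1), $\mathcal S(g_\alpha)$ approaches the circles as $\alpha\to0$. Near the circles, (5) shows that $g_\alpha$ is a radial function plus a positive multiple of $A^{2N}\cos2N\varphi$. The second-order conditions in $\varphi$ force $\varphi\in(\pi/N)\mathbb Z$.

Because $N$ is odd, the points with such a phase and $A=A_k$ are exactly the points of $\Gamma_k$. Fix $\alpha$ so small that the annuli remain traps, $\mathcal S(g_\alpha)$ lies in their union, and its part in the $k$-th annulus is within $\delta/2$ of $\Gamma_k$.

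**Transverse directions.** At a critical point of $R$ we have $2LQz=(v'(z_a))_a$, so $Qz\to0$ as $L\to\infty$. The derivatives of $R$ in directions belonging to $W$ do not involve $L$. Every limit point of $\mathcal S(R)$ therefore belongs to $\mathcal S(g_\alpha)$. This gives property 2 for large $L$.

Let $\Omega_k$ consist of the $z$ with $\|Qz\|<1$ and $(I-Q)z$ in the $k$-th annulus. As $L\to\infty$, $\max_{\partial\Omega_k}R$ tends to the maximum of $g_\alpha$ on the boundary of that annulus. Thus $\Omega_k$ is a trap for large $L$. The preceding limit argument gives the rest of property 3. ∎

### C.3. Proof of Proposition 3

Put $\varepsilon'=\varepsilon/4$, and take $f_0$ and an $\varepsilon'$-dense $Z$ from Lemma 2. For a large odd $N>2K$, choose points $p_{k,a}\in Z$ with $p_{k,-a}=p_{k,a}$ and

$$
W_1\Bigl(\frac1N\sum_{a\in\mathbb Z_N}\delta_{p_{k,a}},\ \nu_k\Bigr)<2\varepsilon'.\tag{6}
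$$

To do so, approximate $\nu_k$ by $(N-1)/2$ equal atoms, move them to $Z$, use each twice, and add one more point.

Since $N$ is odd, the numbers $|\cos(2\pi a/N)|$, $0\le a\le(N-1)/2$, are distinct and nonzero. Choose the $A_k$ generically, so that all the numbers $\pm\lambda_{k,a}$ with $a$ in this range are distinct. Choose $\delta$ so that the intervals of radius $3\delta$ around them are disjoint. Take $R$ and $\Omega_k$ from Lemma 3.

**Step 1: Lifting to the sphere.** For large $T$, put

$$
f=Tf_0,\qquad z(y)=(f(y_a))_a,\qquad F^0(y)=R(z(y)).
$$

We claim that $y\in\mathcal S(F^0)$ implies $z(y)\in\mathcal S(R)$.

Suppose that $\nabla f(y_a)=0$ for some $a$. Since $0$ is a regular value of $f_0$, we have $|z_a|\ge cT$, while $\|z\|\le CT$. For large $T$, property 1 of Lemma 3 gives

$$
z_a\,\partial_aR(z)\le-c'T^{4K}+C'T^2<0.
$$

The spherical Laplacian of $F^0$ in the variable $y_a$ is then

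$$
\partial_aR\cdot\Delta f(y_a)=-\ell(\ell+d-2)\,z_a\,\partial_aR>0.
$$

This contradicts $y\in\mathcal S(F^0)$. Hence $z(\cdot)$ is a submersion at $y$, and the claim follows.

**Step 2: Coordinates near $Z$.** For small $b_0>0$, following the gradient lines of $f_0$ gives a diffeomorphism

$$
x\mapsto(f_0(x),p(x)),\qquad\{|f_0|<b_0\}\to(-b_0,b_0)\times Z,
$$

with $\|x-p(x)\|<\varepsilon'$. Since $f_0$ is odd, $p(-x)=-p(x)$.

Increase $T$ so that $Tb_0>A_K+3\delta$ and every $\Omega_k$ lies in $(-Tb_0,Tb_0)^N$. Put $O_k=z^{-1}(\Omega_k)$. Then $z(O_k)=\Omega_k$ and $z(\partial O_k)\subset\partial\Omega_k$, so $O_k$ is a trap for $F^0$.

**Step 3: Sending each particle to its place.** Every closed connected manifold has a Morse function with exactly one local maximum [Mor60]. A diffeomorphism moves that maximum to any prescribed point. Hence there are smooth functions $u_{k,a}=u_{k,-a}$ on $Z$ with $\mathcal S(u_{k,a})=\{p_{k,a}\}$.

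Let $\chi$ be smooth, even, equal to $1$ on $[-2\delta,2\delta]$, and supported in $(-3\delta,3\delta)$. Define

$$
u(x)=\sum_{k=1}^K\ \sum_{a=0}^{(N-1)/2}\ \sum_{\varsigma=\pm1}\chi\bigl(f(x)-\varsigma\lambda_{k,a}\bigr)\,u_{k,a}\bigl(\varsigma p(x)\bigr).
$$

Extended by zero, this is a smooth even function on $\mathbb S$. For $\zeta>0$, put

$$
F^1(y)=F^0(y)+\zeta\sum_au(y_a).
$$

Let $\zeta$ be small and let $y\in\mathcal S(F^1)$. By (S1), Step 1 and Lemma 3, there are $k$, a sign $\varsigma$ and a shift $b$ such that

$$
|f(y_a)-\varsigma\lambda_{k,a+b}|<2\delta\qquad\text{for all }a.
$$

If $y\in\overline{O_j}$, we can take $k=j$. In the coordinates $(z_a,p_a)$, the function splits exactly near $y$:

$$
F^1=R(z)+\zeta\sum_au_{k,a+b}(\varsigma p_a).
$$

The second-order conditions in $p_a$ force $p(y_a)=\varsigma p_{k,a+b}$. By (6),

$$
W_1(\operatorname{emp}(y),\nu_k^\varsigma)<3\varepsilon'.
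$$

By (S2), the sets $O_k$ remain traps for small $\zeta$. Fix such a $\zeta$.

**Step 4: Realizing the energy by a circulant family.** We have $F^1(y)=\sum_aV(y_a)-L\|Qz(y)\|^2$, where $V=v\circ f+\zeta u$ is smooth and even. Use Lemma 1 to approximate $V$ in $C^2$ by $J(x,x)$, and set

$$
G_r(x,y)=2\cdot\mathbf 1_{r=0}\,J(x,y)-2L\,Q_{0r}\,f(x)f(y).
$$

This is a circulant family, because $f$ has a single degree. The function $F_G$ can be made arbitrarily close to $F^1$ in $C^2$. Now (S1) and (S2) give the proposition with error less than $4\varepsilon'=\varepsilon$. ∎

## Appendix D. Proofs of the Main Statements

### D.1. Proof of Theorem 1

Apply Proposition 3 with accuracy $\varepsilon/2$. Choose $y^k\in O_k$ with $F_G(y^k)>\sup_{\partial O_k}F_G$.

Let $\widetilde O_k\subset\mathcal P(\mathbb S)^N$ be the open set of $\gamma$ whose means $m_a$ are all nonzero and satisfy $(m_a/\|m_a\|)_a\in O_k$. If $\delta_y$ lies in the closure of $\widetilde O_k$, then $y\in\overline{O_k}$. If it lies on the boundary, then $y\in\partial O_k$.

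**Step 1: Choice of $\eta$.** Write $\bar\gamma=N^{-1}\sum_a\gamma_a$. For small $\eta>0$, the following hold.

- (a) If $\gamma$ is $\eta^2$-critical for $H^\eta$, then $\bar\gamma$ is within $\varepsilon/2$ of some $\nu_k^\pm$.
- (b) If such a $\gamma$ lies in the closure of $\widetilde O_j$, one can take $k=j$.
- (c) For each $k$, $\mathcal F_{H^\eta}[\delta_{y^k}]>\sup_{\partial\widetilde O_k}\mathcal F_{H^\eta}$.

Statements (a) and (b) follow from compactness and Propositions 2 and 3.

Suppose that (c) fails for some $k$ along $\eta_j\to0$, at points $\gamma^j\in\partial\widetilde O_k$. The first term of (4) is at most $N/2$, with equality exactly on Dirac tuples. It must therefore tend to $N/2$ along $\gamma^j$, and also $\mathcal F_G[\gamma^j]\ge F_G(y^k)$. A limit point is $\delta_y$ with $y\in\partial O_k$ and $F_G(y)\ge F_G(y^k)$, a contradiction.

Fix such an $\eta$. Choose $0<\delta\le\eta^2$ so that $2\delta$ is smaller than every gap in (c).

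**Step 2: Choice of the encoding.** Apply Proposition 1 to $H^\eta$ with accuracy $\delta/2$. This gives $U$, with period $M$.

If $\mu$ maximizes $\mathcal E_U$ on $\mathcal P_\rho$, then $\gamma(\mu)$ is $\eta^2$-critical. The content marginal of $\mu$ is the average of the laws $\gamma(\mu)_a$. So (a) proves part 3.

**Step 3: Finite sequences.** For $x\in\mathbb S^n$ with $n\ge M$, define $\mu_x\in\mathcal P_\rho$ by letting $\mu_x^s$ be the empirical law of the tokens with $i\equiv s\pmod M$. Write $\gamma_x=\gamma(\mu_x)$. Each token has weight $n^{-1}(1+O(M/n))$ in $\mu_x$, so

$$
W_1(\operatorname{emp}(x),\bar\gamma_x)=O(M/n).
$$

The kernel $k_g$ is smooth in $g$. Hence $\mathcal E^{(n)}(x)-\mathcal E_U[\mu_x]$ and its first two derivatives along test deformations are $O(M/n+\delta_0)$, uniformly in $x$.

Choose $n_0$ and $\delta_0$ so that the distance above is at most $\varepsilon/2$, and so that

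$$
\kappa^{-1}\bigl(\mathcal E^{(n)}(x)-c\bigr)-\mathcal F_{H^\eta}[\gamma_x]\tag{7}
$$

and its first two derivatives are bounded by $\delta$.

If $x\in\mathcal S(\mathcal E^{(n)})$, then $\gamma_x$ is $\eta^2$-critical. Fact 1 and (a) prove part 1.

**Step 4: Every target occurs.** Let $x_i^*=y^k_{i\bmod N}$, so that $\gamma_{x^*}=\delta_{y^k}$. By (c) and (7),

$$
\mathcal E^{(n)}(x^*)>\sup\bigl\{\mathcal E^{(n)}(x):\gamma_x\in\partial\widetilde O_k\bigr\}.
$$

The same strict inequality holds for inputs near $x^*$. Since the energy is nondecreasing, $\gamma_{x(\tau)}$ never leaves $\widetilde O_k$ for these inputs.

By Fact 1 and (b), almost all of them have output within $\varepsilon$ of $\nu_k^+$ or $\nu_k^-$. The symmetry $x\mapsto-x$ shows that both signs have positive probability. This proves part 2. ∎

### D.2. Proof of Corollary 1

The implication $1\Rightarrow2$ is immediate. Equation (1) and the input distribution are invariant under $x\mapsto-x$. So every output set is antipodally invariant, and $2\Rightarrow3$ follows.

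Assume 3, and apply Theorem 1 to a finite $\varepsilon$-net of $\mathcal C$. By part 1, the output set lies within $\varepsilon$ of $\mathcal C$. By part 2, it meets the closed $\varepsilon$-ball around each net point. Its Hausdorff distance from $\mathcal C$ is therefore at most $2\varepsilon$. ∎

### D.3. Proof of Theorem 2

Since $\nu\ne\sigma$, there are $\ell\ge1$ and a $1$-Lipschitz $Y\in\mathcal H_\ell$ with $c:=\int Y\,d\nu\ne0$.

In the variables $\Psi_i^\top x_i$, system (1) has no encoding. For $g\in SO(d)$, the map $x_i\mapsto\Psi_ig\Psi_i^\top x_i$ therefore commutes with the flow. It also preserves the input distribution. Averaging over $g$ bounds the probability in the theorem by

$$
\mathbb E\ \operatorname{Haar}\{g:|\Phi(g)-c|\le\varepsilon\},\qquad
\Phi(g)=\frac1n\sum_iY\bigl(\Psi_ig\Psi_i^\top x_i(\tau)\bigr).
$$

The function $\Phi$ is a polynomial of degree at most $\ell$ on $SO(d)$. It has mean zero and satisfies $\|\Phi\|_\infty\le\|Y\|_\infty$. Such functions form a compact set that depends only on $Y$.

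Suppose that the Haar measure above did not tend to zero uniformly on this set as $\varepsilon\to0$. Passing to a uniformly convergent subsequence would give a member of the set equal to $c$ on a set of positive measure. Since $SO(d)$ is connected, analyticity would make it identically $c$. This contradicts its zero mean. ∎

### D.4. Proof of Theorem 3

Let $\Pi$ be the orthogonal projection onto the fixed subspace, and let $e$ range over an orthonormal basis of that subspace. Move every token along the geodesic with initial velocity $v_i=P_{x_i}^\perp e$.

For a pair $i,j$, put

$$
t=\langle x_i,U_{ij}x_j\rangle,\qquad
m=\tfrac12\bigl(\|\Pi x_i\|^2+\|\Pi x_j\|^2\bigr),\qquad
p=\langle\Pi x_i,\Pi x_j\rangle.
$$

Then $t''=2\langle v_i,U_{ij}v_j\rangle-t(\|v_i\|^2+\|v_j\|^2)$. Since $U_{ij}e=U_{ij}^\top e=e$,

$$
\frac12\sum_et''=3-2m+pt-t(3-m)=(3-2m)(1-t)-t(m-p).
$$

We have $m\le1$ and

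$$
0\le m-p=\tfrac12\|\Pi(x_i-U_{ij}x_j)\|^2\le1-t.
$$

Therefore $\frac12\sum_et''\ge(1-t)(1-\max(t,0))$, which is positive unless $t=1$.

Also $(\beta^{-1}e^{\beta t})''\ge e^{\beta t}t''$. The three second variations of $\mathcal E^{(n)}$ thus have a positive sum unless $x_i=U_{ij}x_j$ for every pair. Fact 1 gives the first assertion, and part 1 follows by taking $j=i+1$.

For part 2, the fixed subspace has dimension $d-2\ge3$. If $g_{ij}+g_{jl}+g_{li}\in2\pi\mathbb Z$ for every triangle, take $\psi_i=g_{i1}$. Otherwise, the alignment equations around some triangle show that a token $x_i$ is fixed by a nontrivial rotation of the plane. It is then orthogonal to that plane, and $x_j=U_{ji}x_i=x_i$ for all $j$. ∎
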